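\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Gn}{\mathbb G_n}

\title{\textbf{Location-Invariant Estimation in the Three-Parameter Generalized Exponential Model: Almost Sure Uniqueness, Exponential Consistency and Efficiency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The three-parameter generalized exponential distribution has an unbounded likelihood. The location-parameter-free (LPF) method avoids this by maximizing the likelihood of a location-invariant statistic. Prajapat, Mitra and Kundu (2024) studied its weak consistency and the unimodality of its likelihood in one parameter at a time, and left joint unimodality open. We show that joint unimodality is false: for every large sample size, some samples have two global maximizers. Nevertheless, for every fixed $n\ge29$ there is almost surely at most one global maximizer. For every value of the shape parameter, the maximizer over the whole parameter space exists and lies within distance $r\le1$ of the truth with probability at least $1-Ce^{-cnr^2}$. It is asymptotically normal and efficient, and the likelihood ratio statistic has a chi-square limit. The deviation bound and these limit theorems also hold for the three-parameter Weibull and gamma distributions. We finally obtain the limit laws of the LPF location and quantile estimators.
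\end{abstract}

\noindent\textbf{\textit{Key words:}} non-regular family; invariant likelihood; almost sure uniqueness; strong consistency; asymptotic efficiency

\section{Introduction}

Lifetimes and other skewed measurements are often described by a distribution with an unknown scale, shape and threshold. Besides the Weibull and gamma models, a common choice is the generalized exponential (GE) distribution of Gupta and Kundu (1999). We write $\mathrm{GE}(\alpha,\beta,\gamma)$ for the law with cumulative distribution function (CDF)
\[
F(x;\alpha,\beta,\gamma)=\big(1-e^{-(x-\gamma)/\alpha}\big)^{\beta},\qquad x>\gamma,
\]
where $\alpha>0$ is the scale, $\beta>0$ the shape and $\gamma\in\R$ the location. All three models are non-regular. The likelihood is unbounded over $\beta<1$, and the Fisher information for $\gamma$ is infinite when $\beta\le2$.

Several remedies are known. Smith (1985) derived the limit theory of local maximum likelihood estimators and of a two-step modification, treating the ranges of $\beta$ separately. Cheng and Amin (1983) maximized a product of spacings, and Basu and Kundu (2023) developed the asymptotics of that method for the GE model. Hall and Wang (2005) modified the likelihood by a prior on the endpoint. Uniqueness of a global maximizer is less well understood. For the generalized extreme value distribution, Zhang and Shaby (2020) proved it for all sufficiently large samples, in the regular range of the shape.

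The location-parameter-free (LPF) method removes $\gamma$ by invariance. Nagatsuka and Balakrishnan (2012, 2015) introduced it for the gamma and Weibull models, and in 2021 they gave an asymptotic theory for a related method in the generalized Pareto model. The LPF likelihood is an integral and does not factorize over the observations, which puts it outside the standard theory (see Moreira, 2009). The closest work to ours is Prajapat, Mitra and Kundu (2024), on the GE model. Their Theorem 2.2 asserts unimodality in either of $\alpha,\beta$ when the other is fixed, and they leave the bivariate question open. Their Theorem 2.3 asserts weak consistency, without a rate or a limit law. Its proof compares the true parameter with one fixed alternative, which does not by itself locate the maximizer over a non-compact space. We use neither theorem.

The first purpose of this paper is to treat uniqueness in both parameters jointly. We prove that for every $n\ge29$ there is almost surely at most one global maximizer (Theorem \ref{thm:unique}). We also prove that for large $n$ the words ``almost surely'' cannot be removed, and that joint unimodality fails with positive probability (Theorem \ref{thm:example}). The second purpose is to replace weak consistency by a global exponential inequality (Theorem \ref{thm:cons}) and an efficient normal limit (Theorem \ref{thm:normal}). These two results hold for all $\beta>0$, in the GE, Weibull and gamma models. The limiting covariance has the form that Smith (1985) found for his estimators. What is new is that the global LPF maximizer attains it, locally uniformly in the parameter, including at $\beta=1$ and $\beta=2$.

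Section \ref{sec2} contains the results on parameters and quantiles. Section \ref{sec3} constructs the sample with two maxima, and Section \ref{sec4} concludes. The lemmas are proved in the appendices.

\section{The Estimators and their Properties}\label{sec2}

Let $\theta=(\alpha,\beta)\in\Theta=(0,\infty)^2$, and let $g_\theta$ and $G_\theta$ be the density and CDF of $\mathrm{GE}(\alpha,\beta,0)$. In Theorems \ref{thm:cons} and \ref{thm:normal}, and in all the lemmas, $g_\theta(x)$ may also be the Weibull density $\alpha^{-1}\beta y^{\beta-1}e^{-y^\beta}$ or the gamma density $\alpha^{-1}y^{\beta-1}e^{-y}/\Gamma(\beta)$, where $y=x/\alpha>0$.

Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $g_\theta(x-\gamma)$. Put $U=X_{(1)}-\gamma$ and $V_{(i)}=X_{(i)}-X_{(1)}$. The vector $V=(V_{(2)},\dots,V_{(n)})$ takes values in $\mathcal V=\{0<v_2<\dots<v_n\}$, and we set $v_1=0$. The pair $(U,V)$ has density $n!\prod_i g_\theta(u+v_i)$. The density of $V$, which is the LPF likelihood, is therefore
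\begin{equation}\label{lik}
\ell_v(\theta)=n!\int_0^\infty\prod_{i=1}^n g_\theta(u+v_i)\,du .
\end{equation}
The LPF estimator $\widehat\theta_v=(\widehat\alpha_v,\widehat\beta_v)$ is a maximizer of $\ell_V$ over all of $\Theta$, and is set to $(1,1)$ if there is none. By invariance we take $\gamma=0$ in the proofs. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Parameter Estimation}

We begin with uniqueness. In the GE model, put $\lambda=1/\alpha$, $y_i=e^{-\lambda v_i}$ and $t=e^{-\lambda u}$. Then
\begin{equation}\label{likt}
\ell_v(\theta)=n!\,\beta^n\lambda^{n-1}\int_0^1t^{n-1}\prod_{i=1}^ny_i(1-ty_i)^{\beta-1}\,dt .
\end{equation}
The integral is holomorphic for $\operatorname{Re}\beta>0$ and $|y_2|,\dots,|y_n|<1$, so $\ell_v(\theta)$ is real-analytic on $\mathcal V\times\Theta$. The idea of proving uniqueness by differentiating with respect to the data is taken from Cox (2020), whose criterion uses first derivatives. We use second derivatives, which satisfy the classical Euler--Poisson--Darboux relation for integrals such as \eqref{likt}.

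\begin{theorem}\label{thm:unique}
Consider the GE model with $n\ge29$. For Lebesgue almost every $v\in\mathcal V$, the function $\ell_v$ takes different values at different stationary points. In particular, if $(X_1,\dots,X_n)$ has any absolutely continuous law, then $\ell_V$ almost surely has at most one global maximizer in $\Theta$.
\end{theorem}

\begin{proof}
\textit{Step 1: derivatives in the data.} Indices range over $\{2,\dots,n\}$. Write $\varphi_i=\partial\ln\ell_v/\partial v_i$ and $\varphi_{ij}=\partial^2\ln\ell_v/\partial v_i\partial v_j$, with $\theta$ held fixed. Put $\kappa=(\beta-1)\lambda$ and $w_i(t)=ty_i/(1-ty_i)$. Let $\langle\cdot\rangle$ be the average under the probability density on $(0,1)$ proportional to the integrand in \eqref{likt}. Then
\begin{equation}\label{cov}
\varphi_i=-\lambda+\kappa\langle w_i\rangle,\qquad
\varphi_{ij}=\kappa^2\big(\langle w_iw_j\rangle-\langle w_i\rangle\langle w_j\rangle\big)\quad(i\ne j).
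\end{equation}
Since $(y_i-y_j)w_iw_j=y_jw_i-y_iw_j$, it follows that
\begin{equation}\label{epd}
\varphi_{ij}=\frac{\kappa(\varphi_i-\varphi_j)}{e^{\lambda(v_j-v_i)}-1}-(\varphi_j+\lambda)(\varphi_i+\lambda+\kappa)\qquad(i\ne j).
\end{equation}

\textit{Step 2: two smooth branches.} Consider the triples $(v,\theta_1,\theta_2)$ for which $\theta_1\ne\theta_2$ are stationary points of $\ell_v$ with equal values. They form a real-analytic subset of the open set $\{\theta_1\ne\theta_2\}$. Such a set is a countable union of analytic submanifolds (Bierstone and Milman, 1988, Section 2). Suppose that its projection to $\mathcal V$ is not null. By Sard's theorem, the projection from one of the submanifolds is a submersion at some point, and so has a local section. This gives an open set $O\subset\mathcal V$ and smooth stationary points $\theta_1(v)\ne\theta_2(v)$ with $\ell_v(\theta_1(v))=\ell_v(\theta_2(v))$ on $O$. Differentiating this equality and using stationarity, we get
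\begin{equation}\label{same}
\varphi_i(\theta_1(v),v)=\varphi_i(\theta_2(v),v)=:\phi_i(v).
\end{equation}
If $\beta_1=\beta_2=1$ at some point, then \eqref{cov} and \eqref{same} give $\lambda_1=\lambda_2$, which is excluded. After relabelling and shrinking $O$, we may thus assume that $\kappa_1\ne0$ on $O$.

\textit{Step 3: a linear relation.} Let $H_{ij}=\varphi_{ij}(\theta_1(v),v)-\varphi_{ij}(\theta_2(v),v)$. Differentiating \eqref{same} shows that each row of $H$ is a linear combination of the gradients of $\alpha_1,\beta_1,\alpha_2,\beta_2$. Hence $H$ has rank at most $4$. Fix a set $\mathcal J$ of five indices, and shrink $O$ so that the matrix formed by these five columns has constant rank. After a further shrinking there are smooth functions $a_j(v)$, $j\in\mathcal J$, one of them identically $1$, such that $\sum_{j\in\mathcal J}a_jH_{ij}=0$ for all $i$.

When we subtract the two instances of \eqref{epd}, the products $\phi_i\phi_j$ cancel. For $i\ne j$ we obtain
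\[
H_{ij}=(\phi_i-\phi_j)R(v_j-v_i)-(\lambda_1-\lambda_2)\phi_i+d_j,\qquad
R(x)=\frac{\kappa_1}{e^{\lambda_1x}-1}-\frac{\kappa_2}{e^{\lambda_2x}-1},
\]
where $d_j$ is a smooth function of $(\theta_1,\theta_2,\phi_j)$. From now on hold $(v_j)_{j\in\mathcal J}$ fixed, and work in the resulting slice $O'$ of $O$. Let $p(v)\in\R^8$ consist of $\theta_1$, $\theta_2$ and the other four $a_j$. For $i\notin\mathcal J$ the linear relation reads
\begin{equation}\label{rel}
\phi_i\,D(v_i;p)=N\big(v_i;p,(\phi_j)_{j\in\mathcal J}\big),\qquad
D(x;p)=\sum_{j\in\mathcal J}a_j\{R(v_j-x)-\lambda_1+\lambda_2\},
\end{equation}
with $N$ smooth.

The meromorphic function $R$ has a pole: at $0$ if $\beta_1\ne\beta_2$, and at $2\pi\mathrm i/\max(\lambda_1,\lambda_2)$ otherwise. All its poles lie on the imaginary axis. The $v_j$ are distinct real numbers, so poles of different terms of $D(\cdot\,;p)$ cannot cancel. Therefore $D(\cdot\,;p)$ is not identically zero, and its zeros are isolated.

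Shrink $O'$ so that $p$ has constant rank and each function $D(v_i;p(v))$, $i\notin\mathcal J$, vanishes either everywhere or nowhere. If it vanishes everywhere, then $v_i$ is constant on each connected component of a level set of $p$. These level sets have codimension at most $8$, so this happens for at most eight indices. There are $n-6\ge23$ indices outside $\mathcal J$. We can therefore add to $\mathcal J$ nine indices for which $D(v_i;p)$ vanishes nowhere, and obtain a set $\mathcal I$ of size $14$. As $n-1\ge28$, there is a set $\mathcal I'$ of $14$ indices disjoint from $\mathcal I$.

\textit{Step 4: a contradiction.} Fix a point of $O'$. Choose a direction $\xi\ne0$, supported on the $14$ coordinates in $\mathcal I'$, along which the $13$ functions $p$ and $(\phi_j)_{j\in\mathcal J}$ have derivative zero. By \eqref{rel}, every $\phi_i$ with $i\in\mathcal I$ has derivative zero along $\xi$. So does $\theta_1$, which is part of $p$. Hence
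\[
\sum_{j\in\mathcal I'}\varphi_{ij}(\theta_1,v)\,\xi_j=0\qquad(i\in\mathcal I).
\]
Evaluate the $w_j$ and the averages at $\theta_1$, and put $f=\sum_{j\in\mathcal I'}\xi_j(w_j-\langle w_j\rangle)$. By \eqref{cov} and $\kappa_1\ne0$, the function $f$ is orthogonal to $1$ and to each $w_i$, $i\in\mathcal I$. The $w_j$ have distinct poles, so
\[
f(t)=\frac{q(t)}{\prod_{j\in\mathcal I'}(1-ty_j)}
\]
for a nonzero polynomial $q$ of degree at most $14$. By partial fractions, $\tilde f(t)=q(t)/\prod_{i\in\mathcal I}(1-ty_i)$ is a linear combination of $1$ and the $w_i$, $i\in\mathcal I$. Thus $\langle f\tilde f\rangle=0$. This is impossible, because $f\tilde f>0$ at all but finitely many points of $(0,1)$.
\end{proof}

We turn to existence and consistency. For two CDFs, let
\[
\rho(F,G)=\inf_{a\in\R}\sup_x|F(x+a)-G(x)|
\]
be their distance up to translation. In the next three lemmas $K\subset\Theta$ is compact. The constants may depend on $K$, $k$ and $\varepsilon$, but not on $n$.

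\begin{lemma}\label{lem:smooth}
For every multi-index $k$, every axis-parallel square $Q\subset K$ of side $n^{-1/2}/4$, and every Borel set $A\subset\mathcal V$,
\[
\int_A\sup_{\theta\in Q}|\partial_\theta^k\ell_v(\theta)|\,dv\le Cn^{|k|/2}\sup_{\theta\in Q}P_\theta(V\in A)^{1/2}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{appA}.\end{proof}

\begin{lemma}\label{lem:sep}
There is $c_0\in(0,1)$ such that $\rho(G_{\theta'},G_\theta)\ge c_0\min(|\theta'-\theta|,1)$ for all $\theta\in K$ and $\theta'\in\Theta$.
\end{lemma}
\begin{proof}See Appendix \ref{appA}.\end{proof}

\begin{lemma}\label{lem:global}
For every $\varepsilon\in(0,1]$ there are $c,C$ such that, for all $\theta\in K$,
\[
P_\theta\Big(\sup\{\ell_V(\theta'):\theta'\in\Theta,\ \rho(G_{\theta'},G_\theta)\ge\varepsilon\}\ge e^{-cn}\ell_V(\theta)\Big)\le Ce^{-cn}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{appB}.\end{proof}

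\begin{theorem}\label{thm:cons}
Consider the GE, Weibull or gamma model. For every compact $K\subset\Theta$ there are $c,C>0$ such that, for all $n\ge3$, $\theta\in K$ and $0<r\le1$,
\begin{equation}\label{dev}
P_\theta\Big(\sup_{\theta'\in\Theta:\,|\theta'-\theta|\ge r}\ell_V(\theta')\ge e^{-cnr^2}\ell_V(\theta)\Big)\le Ce^{-cnr^2}.
\end{equation}
Moreover, with probability at least $1-Ce^{-cn}$ the global maximum is attained, and in the GE model it is attained at exactly one point. Consequently $P_\theta(|\widehat\theta_v-\theta|\ge r)\le 2Ce^{-cnr^2}$, and $\widehat\theta_v\to\theta$ almost surely.
\end{theorem}

\begin{proof}
We split the alternatives into shells, as in Ibragimov and Has'minskii (1981, Chapter I). Since $\ell_v(\theta)$ is the density of $V$, for any $S\subset\Theta$, Borel $A\subset\mathcal V$ and $z\ge0$,
\begin{equation}\label{markov}
P_\theta\Big(\sup_S\ell_V\ge e^{-z}\ell_V(\theta)\Big)\le P_\theta(V\notin A)+e^z\int_A\sup_S\ell_v\,dv .
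\end{equation}
Let $A_\delta$ be the set of $v$ for which the empirical CDF $F_n$ of $v_1,\dots,v_n$ satisfies $\rho(F_n,G_\theta)\le\delta$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality (Massart, 1990) states that an empirical CDF differs from the true CDF by more than $\delta$ somewhere with probability at most $2e^{-2n\delta^2}$. Hence
\begin{equation}\label{dkw}
P_\theta(V\notin A_\delta)\le2e^{-2n\delta^2},\qquad
P_{\theta'}(V\in A_\delta)\le2e^{-2n\delta^2}\quad\text{if }\rho(G_{\theta'},G_\theta)>2\delta .
\end{equation}

Choose $\varepsilon\in(0,1)$ so that the closed $3\varepsilon$-neighbourhood of $K$ lies in $\Theta$. Lemmas \ref{lem:sep} and \ref{lem:global} handle all $\theta'$ with $|\theta'-\theta|\ge\varepsilon$. We may assume $nr^2\ge1$, by enlarging $C$. The remaining alternatives lie in the shells $S_j=\{r_j\le|\theta'-\theta|<2r_j\}$, where $j\ge0$ and $r_j=2^jr<\varepsilon$.

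Cover $S_j$ by at most $Cnr_j^2$ squares of side $n^{-1/2}/4$, on each of which $r_j/2\le|\theta'-\theta|\le3r_j$. Take $\delta_j=c_0r_j/5$ and $A=A_{\delta_j}$. By \eqref{markov}, \eqref{dkw} and Lemmas \ref{lem:smooth} and \ref{lem:sep}, the shell $S_j$ contributes at most
\[
2e^{-2n\delta_j^2}+Cnr_j^2\,e^{cnr^2}e^{-n\delta_j^2}
\]
to the probability in \eqref{dev}. For $c\le c_0^2/100$, the sum over $j$ is at most $Ce^{-cnr^2}$. This proves \eqref{dev}.

Outside the event in \eqref{dev} with $r=\varepsilon$, the maximum of the continuous function $\ell_V$ over the disc $|\theta'-\theta|\le\varepsilon$ is its global maximum. Uniqueness follows from Theorem \ref{thm:unique}; for $n<29$ the bound is trivial if $C$ is large. The Borel--Cantelli lemma gives almost sure convergence.
\end{proof}

To describe the limit law, let $s_\theta=\nabla_\theta\ln g_\theta$ and $\tau_\theta=-g_\theta'/g_\theta$ be the scores for $\theta$ and for the location. Put $I=E_\theta s_\theta s_\theta^{\top}$. For $\beta>2$ put
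\[
J=E_\theta\tau_\theta^2<\infty,\qquad b=J^{-1}E_\theta s_\theta\tau_\theta,\qquad I_*=I-Jbb^{\top}.
\]
For $\beta\le2$ put $b=0$ and $I_*=I$. As $x\downarrow0$, the two components of $s_\theta(x)$ behave like $-\beta/\alpha$ and $\ln x$, and $\tau_\theta(x)\sim(1-\beta)/x$ if $\beta\ne1$. These orders are distinct, so $I_*$ is positive definite.

For $\beta>2$, $I_*^{-1}$ is the $(\alpha,\beta)$ block of the inverse of the full $3\times3$ information matrix. For $\beta\le2$, it is the information bound in the model with $\gamma$ known. The next theorem therefore gives asymptotic efficiency for every $\beta$. We write $\Gn f=n^{-1/2}\sum_i\{f(X_i)-Ef(X_i)\}$.

\begin{lemma}\label{lem:cond}
Let the true parameter be $\theta_n\to\theta_0\in\Theta$, and evaluate $b$ and $J$ at $\theta_0$.
\begin{itemize}
\item[(a)] With $S_n=\Gn(s_{\theta_n}-b\tau_{\theta_n})$, we have $S_n-E(S_n\mid V)\to0$ in $L^2$.
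\item[(b)] If $\beta_0>2$, the conditional law of $T_n=\Gn\tau_{\theta_n}$ given $V$ converges weakly, in probability, to $N(0,J)$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{appC}.\end{proof}

\begin{theorem}\label{thm:normal}
Consider the GE, Weibull or gamma model. Let the true parameter be any sequence $\theta_n\to\theta_0\in\Theta$, and evaluate $I_*$ at $\theta_0$. With probability tending to one, $\ell_V$ has exactly one global maximizer, and
\begin{gather*}
\sqrt n(\widehat\theta_v-\theta_n)=I_*^{-1}S_n+o_P(1)\xrightarrow{d}N(0,I_*^{-1}),\\
-\frac1n\nabla^2\ln\ell_V(\widehat\theta_v)\xrightarrow{P}I_*,\qquad
2\ln\frac{\ell_V(\widehat\theta_v)}{\ell_V(\theta_n)}\xrightarrow{d}\chi^2_2 .
\end{gather*}
\end{theorem}

\begin{proof}
As in Le Cam and Yang (1988), we write the likelihood ratio of a statistic as a conditional expectation. For $h\in\R^2$ let
\[
\Lambda_n(h)=\prod_{i=1}^n\frac{g_{\theta_n+h/\sqrt n}(X_i)}{g_{\theta_n}(X_i)},\qquad
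Z_n(h)=\frac{\ell_V(\theta_n+h/\sqrt n)}{\ell_V(\theta_n)}=E(\Lambda_n(h)\mid V).
\]

\textit{Step 1: fixed $h$.} Taylor's formula and the bounds \eqref{env} of Appendix \ref{appA} give
\[
\ln\Lambda_n(h)=h^{\top}\Gn s_{\theta_n}-\tfrac12h^{\top}Ih+o_P(1).
\]
By Lindeberg's theorem, $\Gn s_{\theta_n}$ and $S_n$ converge in law to $N(0,I)$ and $N(0,I_*)$. The nonnegative variables $\Lambda_n(h)$ have mean one, and so does their limit in law. They are therefore uniformly integrable.

Put $\Delta_n=E(S_n\mid V)$ and $Y_n(h)=\exp(h^{\top}\Delta_n-h^{\top}I_*h/2)$. By Lemma \ref{lem:cond}(a),
\[
\Lambda_n(h)=Y_n(h)\,e_h(T_n)+o_P(1),\qquad e_h(x)=\exp\{(h^{\top}b)x-J(h^{\top}b)^2/2\},
\]
where we read $T_n=0$ and $e_h=1$ if $\beta_0\le2$. Let $k_M:\R\to[0,1]$ be continuous, compactly supported and equal to $1$ on $[-M,M]$. For any $M'$, uniform integrability gives
\[
\mathbf 1\{|\Delta_n|\le M'\}\,\{\Lambda_n(h)-Y_n(h)e_h(T_n)\}\,k_M(T_n)\to0\quad\text{in }L^1 .
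\]
It also gives $\limsup_nE[\Lambda_n(h)\{1-k_M(T_n)\}]\to0$ as $M\to\infty$. By Lemma \ref{lem:cond}(b), $E(e_h(T_n)k_M(T_n)\mid V)$ converges in probability to a constant, and this constant tends to $1$ as $M\to\infty$. Since $\Delta_n$ is tight and is a function of $V$, conditioning on $V$ yields $Z_n(h)-Y_n(h)\to0$ in probability.

\textit{Step 2: derivatives.} Fix a disc $|h|\le M$. Lemma \ref{lem:smooth} with $A=\mathcal V$ gives $E\sup_{|h|\le M}|\partial_h^kZ_n(h)|=O(1)$ for every $k$. Thus the $C^3$ norm of $Z_n-Y_n$ on the disc is $O_P(1)$. Applying Step 1 on finite nets shows that $Z_n-Y_n\to0$ uniformly, in probability. The interpolation inequality $\|f\|_{C^2}\le\eta\|f\|_{C^3}+C_\eta\|f\|_\infty$, valid for every $\eta>0$, upgrades this to convergence in $C^2$. Since $\sup_{|h|\le M}1/Y_n(h)=O_P(1)$, we conclude that
\begin{equation}\label{lan}
\big\|\ln Z_n(h)-h^{\top}\Delta_n+\tfrac12h^{\top}I_*h\big\|_{C^2(|h|\le M)}\xrightarrow{P}0 .
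\end{equation}

\textit{Step 3: the maximizer.} By Theorem \ref{thm:cons}, with probability at least $1-Ce^{-cM^2}$ for large $n$, global maximizers of $Z_n$ exist and all lie in $|h|<M$. By \eqref{lan}, $\ln Z_n$ is strictly concave on that disc with probability tending to one. As $M$ is arbitrary, the maximizer $\widehat h=\sqrt n(\widehat\theta_v-\theta_n)$ is tight, and it is unique with probability tending to one. The equation $\nabla\ln Z_n(\widehat h)=0$ and \eqref{lan} give $\widehat h=I_*^{-1}\Delta_n+o_P(1)$. They also give the limit of the Hessian, and $2\ln Z_n(\widehat h)=\Delta_n^{\top}I_*^{-1}\Delta_n+o_P(1)$. Finally, $\Delta_n=S_n+o_P(1)$.
\end{proof}

\begin{remark}
Because $\theta_n$ is arbitrary, the coverage of the Wald and likelihood ratio regions based on $\ell_V$ tends to the nominal level uniformly on compact subsets of $\Theta$. To use them, one need not know on which side of $1$ or $2$ the shape lies.
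\end{remark}

\subsection{Quantile Estimation}

We return to the GE model, with $\theta$ fixed. For $0<\zeta<1$, the $\zeta$-th quantile is $x_\zeta=\gamma+q_\zeta(\theta)$, where $q_\zeta(\theta)=-\alpha\ln(1-\zeta^{1/\beta})$. Prajapat, Mitra and Kundu (2024) proposed the estimators
\[
\widehat\gamma_v=X_{(1)}-\widehat\alpha_v\,m_n(\widehat\beta_v),\qquad
\widehat x_{\zeta,v}=\widehat\gamma_v+q_\zeta(\widehat\theta_v),
\]
where $m_n(\beta)=\int_0^\infty\{1-(1-e^{-y})^\beta\}^n\,dy$, and deduced their weak consistency from that of $\widehat\theta_v$. We can now give their exact rates.

\begin{theorem}\label{thm:quant}
Let $P(W>z)=e^{-z^\beta}$ for $z>0$, and put $W_0=\alpha\{W-\Gamma(1+1/\beta)\}$. Let $N_\zeta\sim N(0,\nabla q_\zeta^{\top}I_*^{-1}\nabla q_\zeta)$ be independent of $W$. Then $n^{1/\beta}(\widehat\gamma_v-\gamma)\xrightarrow{d}W_0$, and
\[
n^{\min(1/2,\,1/\beta)}(\widehat x_{\zeta,v}-x_\zeta)\xrightarrow{d}
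\begin{cases}N_\zeta,&\beta<2,\\ N_\zeta+W_0,&\beta=2,\\ W_0,&\beta>2.\end{cases}
\]
\end{theorem}

\begin{proof}
The event $\{U>\alpha zn^{-1/\beta}\}$ has probability tending to $e^{-z^\beta}>0$. Given this event, the observations are independent, with the law obtained from $g_\theta$ by removing a set of probability $O(1/n)$. Under that law, $s_\theta-b\tau_\theta$ has mean $o(n^{-1/2})$ by the Cauchy--Schwarz inequality, and its covariance tends to $I_*$. By Lindeberg's theorem, $S_n$ is conditionally asymptotically $N(0,I_*)$. Theorem \ref{thm:normal} now shows that $n^{1/\beta}U/\alpha$ and $\sqrt n(\widehat\theta_v-\theta)$ converge jointly to $W$ and an independent $N(0,I_*^{-1})$ vector.

Next, $n^{1/\beta}m_n(\beta)\to\Gamma(1+1/\beta)$ locally uniformly in $\beta$. Indeed, the range $y>1$ contributes an exponentially small amount. On $y\le1$, substitute $y=zn^{-1/\beta}$; the integrand tends to $e^{-z^\beta}$ and is at most $e^{-(z/2)^\beta}$. Since $(\widehat\beta_v-\beta)\ln n\to0$ in probability, it follows that $n^{1/\beta}\widehat\alpha_vm_n(\widehat\beta_v)\to\alpha\Gamma(1+1/\beta)$ in probability. The delta method for $q_\zeta$ completes the proof.
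\end{proof}

\begin{remark}
For $\beta<2$ the quantile estimator is as efficient as if $\gamma$ were known. For $\beta>2$ it is not $\sqrt n$-consistent, although $\widehat\theta_v$ is efficient. The loss comes entirely from estimating the location through $X_{(1)}$.
\end{remark}

\section{Illustrative Example}\label{sec3}

We now answer the question of joint unimodality. The example starts from a typical sample and moves its second smallest observation towards the smallest.

\begin{theorem}\label{thm:example}
Consider the GE model. For every sufficiently large $n$ there is $v^*\in\mathcal V$ such that $\ell_{v^*}$ has one global maximizer with $\beta<1$ and another with $\beta>1$. For all $v$ in a neighbourhood of $v^*$, the function $\ell_v$ has a disconnected superlevel set, and so is not unimodal.
\end{theorem}

\begin{proof}
Let $\theta_0=(1,2)$, and let $\mathcal D$ be the closed disc of radius $1/2$ about $\theta_0$. With $P_{\theta_0}$-probability tending to one, $v=V$ has the following properties:
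\begin{itemize}
\item[(i)] $\ell_v(\theta)\le e^{-cn}\ell_v(\theta_0)$ for all $\theta\notin\mathcal D$;
\item[(ii)] $P_{\theta_0}(U\ge1/n\mid V=v)\ge1/2$;
\item[(iii)] $v_2\le n^{-1/4}$, \ $\sum_{i\ge3}v_i\ge n$ \ and \ $\ell_v(\theta_0)\ge n^{-n}$.
\end{itemize}
Here (i) is Theorem \ref{thm:cons}, and (ii) follows from $P(U<1/n)\le1/n$. For (iii), note that $X_{(2)}=O_P(n^{-1/2})$, that $EX_1=3/2$, and that
\[
P(\ell_V(\theta_0)<n^{-n})\le P(V_{(n)}>n)+n^{-n}n^{n-1}\to0 .
\]
Fix such a $v$. For $0<\eta\le v_2$, let $\ell^\eta$ be the likelihood with $v_2$ replaced by $\eta$. Since $g_{\theta_0}(u+\eta)/g_{\theta_0}(u+v_2)\ge1-e^{-u}$, property (ii) gives $\ell^\eta(\theta_0)\ge\ell_v(\theta_0)/(4n)$.

First let $\beta\ge1$. Then $g_\theta(u+\eta)\le e^{\lambda v_2}g_\theta(u+v_2)$, so $\ell^\eta(\theta)\le e^{n^{3/4}}\ell_v(\theta)$ when $\lambda\le n$. When $\lambda>n$, we use \eqref{likt} and the bound $\beta^n\int_0^1t^{n-1}(1-t)^{\beta-1}dt\le(n-1)!$ to get
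\[
\ell^\eta(\theta)\le n!\,(n-1)!\,\lambda^{n-1}e^{-n\lambda}\le n^{4n}e^{-n^2}\ell_v(\theta_0).
\]
Together with (i), these bounds show that for large $n$
\begin{equation}\label{barrier}
\ell^\eta(\theta)\le\tfrac12\ell^\eta(\theta_0)\qquad(\beta\ge1,\ \theta\notin\mathcal D,\ 0<\eta\le v_2).
\end{equation}
They also show that the continuous function $M_0(\eta)=\max_{\mathcal D}\ell^\eta$ is bounded on $(0,v_2]$.

Now let $\beta\le1$. Then $g_\theta$ is decreasing, so $\ell^\eta(\theta)\le n!\,g_\theta(\eta)\prod_{i\ge3}g_\theta(v_i)$. We have
\[
xg_\theta(x)=\beta\,\frac{\lambda x}{e^{\lambda x}-1}\,(1-e^{-\lambda x})^\beta .
\]
Hence $\ell^\eta(\theta)\to0$ as $\theta$ leaves the compact subsets of $(0,\infty)\times(0,1]$, locally uniformly in $\eta$. It follows that $M_1(\eta)=\max_{\beta\le1}\ell^\eta$ is attained and is continuous in $\eta$.

By (i), $M_1(v_2)<M_0(v_2)$. At $\theta=(1,1/2)$, the integrand in \eqref{lik} converges as $\eta\downarrow0$ to a function of exact order $1/u$ near $u=0$. Fatou's lemma gives $M_1(\eta)\to\infty$. So $M_0(\eta)=M_1(\eta)$ for some $\eta$, and we let $v^*$ be the corresponding sample. By \eqref{barrier}, the common value is the global maximum, and it is attained both in $\mathcal D$ and at a point with $\beta<1$.

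On the line $\beta=1$ the likelihood equals $(n-1)!\,\lambda^{n-1}e^{-\lambda\sum v_i}$, whose maximum over $\lambda$ is continuous in $v$. By \eqref{barrier}, for samples near $v^*$ the likelihood at each of the two points just found exceeds this maximum. The line separates the two points, so some superlevel set is disconnected.
\end{proof}

\section{Summary}\label{sec4}

The LPF likelihood of the GE model need not be unimodal, and it can have two global maximizers. A numerical search should therefore start on both sides of $\beta=1$. For every $n\ge29$, however, ties between maxima have probability zero. The number $29$ comes from a dimension count and is not claimed to be optimal; almost sure uniqueness for $3\le n\le28$ remains open. In the GE, Weibull and gamma models, the global maximizer exists outside an event of exponentially small probability, is strongly consistent, and is asymptotically efficient for every shape. The associated GE quantile estimator is efficient exactly when $\beta<2$.

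\appendix

\section{Proofs of Lemmas \ref{lem:smooth} and \ref{lem:sep}}\label{appA}

In each of the three models, $g_\theta$ is decreasing on $(0,\infty)$ for $\beta\le1$ and log-concave for $\beta\ge1$, so it is always unimodal. The explicit formulas also show that for each compact $K$ there is $a_0\in(0,1)$ such that, for $\theta\in K$, $x>0$ and $|k|\ge1$,
\begin{equation}\label{env}
g_\theta(x)\le Cx^{a_0-1}e^{-x^{a_0}},\qquad
|\partial^k_\theta\ln g_\theta(x)|\le C_k(1+|\ln x|+x^{1/a_0}).
\end{equation}
If $K\subset\{\beta>2\}$, then $\sup_K\tau_\theta^2g_\theta$ is integrable as well, because $\tau_\theta^2g_\theta=O(x^{\beta-3})$ near $0$.

\subsection{Smoothness}

Let $L=\prod_ig_\theta(X_i)$. By \eqref{env} we may differentiate \eqref{lik} under the integral, which gives
\[
\partial^k\ell_v=\ell_v\,E_\theta(\partial^kL/L\mid V=v).
\]
The ratio $\partial^kL/L$ is a sum of products $\prod_j\partial^{k_j}\ln L$ with $|k_j|\ge1$ and $\sum_j|k_j|=|k|$. The number of terms depends only on $k$. Each factor has $L^p$ norm $O(n^{|k_j|/2})$ for every finite $p$. For $|k_j|=1$ this is the usual moment bound for a centred independent sum, and for $|k_j|\ge2$ it is the triangle inequality. H\"older's inequality now gives
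\[
\int_A|\partial^k\ell_v(\theta)|\,dv\le Cn^{|k|/2}P_\theta(V\in A)^{1/2}.
\]
On an interval of length $\sigma$, a smooth function satisfies $\sup|f|\le\sigma^{-1}\int(|f|+\sigma|f'|)$. Apply this in both coordinates of $Q$ to $\partial^k\ell_v$, with $\sigma=n^{-1/2}/4$, and integrate over $A$. This proves Lemma \ref{lem:smooth}. \qed

\subsection{Separation}

If Lemma \ref{lem:sep} fails, there are $\theta_m\to\theta_0\in K$, $\theta_m'\ne\theta_m$ and $a_m\in\R$ with
\begin{equation}\label{fail}
\sup_x|G_{\theta'_m}(x+a_m)-G_{\theta_m}(x)|=o\big(\min(|\theta_m'-\theta_m|,1)\big).
\end{equation}
Let $Y_\beta$ have density $g_{(1,\beta)}$. Then $\alpha_m'Y_{\beta_m'}-a_m$ converges in law to $\alpha_0Y_{\beta_0}$. Pass to a subsequence along which $\beta'_m\to\beta^*\in[0,\infty]$.

As $\beta\to\infty$, the variables $Y_\beta-\ln\beta$ (GE), $\beta(Y_\beta-1)$ (Weibull) and $(Y_\beta-\beta)/\sqrt\beta$ (gamma) converge to a Gumbel, a reversed Gumbel and a normal law, respectively. These limits have support $\R$, so the convergence of types theorem excludes $\beta^*=\infty$.

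As $\beta\to0$, the power $Y_\beta^\beta$ converges to a uniform law (GE and gamma) or an exponential law (Weibull). The quartiles $Q_1<Q_2<Q_3$ of $Y_\beta$ therefore satisfy $Q_2/Q_3\to0$, and so $(Q_2-Q_1)/(Q_3-Q_2)\to0$. Along our sequence this affine invariant must tend to its positive value at $\beta_0$. Hence $\beta^*\ne0$.

By convergence of types, $\alpha_m'\to\alpha^*\in(0,\infty)$ and $a_m\to a^*$, where $\alpha^*Y_{\beta^*}-a^*$ has the law of $\alpha_0Y_{\beta_0}$. Comparing the left endpoints, then the exponents of the CDFs there, and then the scales, we find $a^*=0$, $\beta^*=\beta_0$ and $\alpha^*=\alpha_0$.

Divide the difference in \eqref{fail} by $|(\theta_m'-\theta_m,a_m)|$ and pass to a further subsequence. Since $G_\theta(x)$ is continuously differentiable in $(\theta,x)$ for $x>0$, we obtain a nontrivial linear relation among $\partial_\alpha G_{\theta_0}$, $\partial_\beta G_{\theta_0}$ and $g_{\theta_0}$ on $(0,\infty)$. As $x\downarrow0$, these functions have the exact orders $x^{\beta_0}$, $x^{\beta_0}|\ln x|$ and $x^{\beta_0-1}$. No such relation exists. \qed

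\section{Proof of Lemma \ref{lem:global}}\label{appB}

The only property of the alternatives that we use is the unimodality of their densities. We bound them by finitely many functions, in the manner of Wong and Shen (1995), using the geometric histograms of Birg\'e (1987).

\textit{Step 1: upper functions.} Let $0<\delta<1$ and $B\ge2$. Let $\mathcal U$ be the class of functions $f:\R\to[0,B]$ that vanish outside $[-B,B]$, have $\int f\le1$, and are nondecreasing to the left and nonincreasing to the right of some $m\in[-B,B]$. We claim that each $f\in\mathcal U$ has an upper function $\bar f\ge f$ with $\int(\bar f-f)\le\delta$, chosen from a family of at most $B^{C_\delta}$ functions.

Put $\nu=\delta/9$, $\omega=\nu/B$ and $z_j=\omega(1+\nu)^j$ for $j\ge0$. Choose $m_0\in\omega\mathbb Z$ with $|m-m_0|\le\omega$. Set $\bar f=B$ on $[m_0-2\omega,m_0+2\omega]$. For $z\in(z_j,z_{j+1}]$, let $\bar f(m_0\pm(\omega+z))$ be the smallest $z_i$ that is at least $f(m_0\pm(\omega+z_j))$. Finally, reset $\bar f$ to $0$ outside $[-B,B]$. Then $\bar f\ge f$, and for $z>\omega$,
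\[
\bar f\big(m_0\pm(\omega+z)\big)\le\omega+(1+\nu)f\big(m_0\pm(\omega+z/(1+\nu))\big).
\]
Hence $\int\bar f\le6\omega B+(1+\nu)^2\int f\le\int f+\delta$. There are $O(B^2/\delta)$ choices of $m_0$. On each side of $m_0$, $\bar f$ is described by a monotone sequence of $N$ terms from a set of $N$ values, where $N=O_\delta(\ln B)$. There are at most $4^N$ such sequences, which proves the claim.

\textit{Step 2: a bound for the likelihood.} Take $\delta=\varepsilon^2/32$ and $B=\exp\{n\delta/(2C_\delta)\}$. We may assume that $B\ge2$ and $n>8/\varepsilon$. Let $A$ consist of those $v\in A_{\varepsilon/4}$ for which $v_n\le B$ and all spacings $v_{i+1}-v_i$ are at least $1/B$. By \eqref{dkw} and \eqref{env},
\[
P_\theta(V\notin A)\le2e^{-n\varepsilon^2/8}+CnB^{-1}+Cn^2B^{-a_0}\le Ce^{-cn}.
\]
Let $\mathcal F$ be the set of upper functions assigned to the following members of $\mathcal U$:
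\begin{equation}\label{trunc}
f(y)=\min\{g_{\theta'}(a+y),B\}\,\mathbf 1\{|y|\le B\},\qquad a\in\R,\quad\rho(G_{\theta'},G_\theta)\ge\varepsilon .
\end{equation}
Fix such a $\theta'$, a point $v\in A$ and $u>0$, and let $j$ maximize $g_{\theta'}(u+v_j)$. For $i\ne j$, unimodality gives $g_{\theta'}\ge g_{\theta'}(u+v_i)$ between $u+v_i$ and $u+v_j$. This interval has length at least $1/B$, so $g_{\theta'}(u+v_i)\le B$. Thus $g_{\theta'}(u+v_i)=f(v_i-v_j)$, where $f$ is given by \eqref{trunc} with $a=u+v_j$. It follows that
\[
\prod_{i=1}^ng_{\theta'}(u+v_i)\le\sum_{j=1}^ng_{\theta'}(u+v_j)\sum_{\bar f\in\mathcal F}\prod_{i\ne j}\bar f(v_i-v_j).
\]
Integration over $u$ removes the one factor that may be unbounded:
\begin{equation}\label{upper}
\ell_v(\theta')\le\sum_{\bar f\in\mathcal F}\ n!\sum_{j=1}^n\prod_{i\ne j}\bar f(v_i-v_j),\qquad v\in A.
\end{equation}

\textit{Step 3: integration over $A$.} The maps $v\mapsto(v_i-v_j)_{i\ne j}$, $j=1,\dots,n$, preserve volume. Their images partition the increasing $(n-1)$-tuples, up to a null set, according to the number of negative entries. With $\mu=\int\bar f$, the integral over $A$ of the term of \eqref{upper} indexed by $\bar f$ is therefore at most $n\mu^{n-1}\pi$. Here $\pi$ is the probability that the empirical CDF of $0,Y_1,\dots,Y_{n-1}$ is within $\rho$-distance $\varepsilon/4$ of $G_\theta$, where the $Y_i$ are independent with density $\bar f/\mu$.

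If $\mu\le1-\delta$, then $\mu^{n-1}\pi\le e^{-(n-1)\delta}$. Otherwise $|\mu-1|\le\delta$, and a function $f$ in \eqref{trunc} to which $\bar f$ is assigned has $\int f\ge1-2\delta$. Then $\bar f/\mu$ is within $4\delta\le\varepsilon/8$ of $g_{\theta'}(a+\cdot)$ in $L^1$, so its CDF is at $\rho$-distance at least $7\varepsilon/8$ from $G_\theta$. On the event defining $\pi$, the empirical CDF of the $Y_i$ is thus at uniform distance at least $5\varepsilon/8-1/n>\varepsilon/2$ from their true CDF. By the DKW inequality,
\[
\mu^{n-1}\pi\le2(1+\delta)^{n-1}e^{-(n-1)\varepsilon^2/2}\le2e^{-(n-1)\delta}.
\]
Since $|\mathcal F|\le e^{n\delta/2}$, the right side of \eqref{upper} has integral at most $2ne^{\delta-n\delta/2}$ over $A$. Inequality \eqref{markov} with $z=n\delta/4$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:cond}}\label{appC}

Write $E_0$ for expectation under $g_{\theta_0}$, and $\tau=\tau_{\theta_0}$. Following Huber's (1964) variational description of Fisher information, consider the functional $\psi\mapsto E_0\psi'$ on $C_c^\infty(\R)$, with the norm of $L^2(g_{\theta_0})$.

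If $\beta_0>2$, integration by parts gives $E_0\psi'=E_0\psi\tau$. The kernel $\mathcal N=\{\psi:E_0\psi'=0\}$ is then dense in the orthogonal complement of $\tau$.

If $\beta_0\le2$, the functional is unbounded. For $\beta_0=1$ this is clear from $E_0\psi'=\{E_0\psi-\psi(0)\}/\alpha_0$. For $\beta_0\ne1$, a Riesz representer would have to equal $\tau$ on $(0,\infty)$, and $\tau\notin L^2(g_{\theta_0})$. The kernel of an unbounded functional is dense, so $\mathcal N$ is dense in all of $L^2(g_{\theta_0})$.

\textit{Part (a).} Let $f_\theta$ be a component of $s_\theta-b\tau_\theta$. In both cases above, $f_{\theta_0}$ lies in the closure of $\mathcal N$. For $\psi\in\mathcal N$, dominated convergence gives
\[
\limsup_nE\{\Gn(f_{\theta_n}-\psi)\}^2\le E_0(f_{\theta_0}-\psi)^2 .
\]
Conditional expectation is an orthogonal projection, so it suffices to approximate $\Gn\psi$ in $L^2$ by a function of $V$. Put $D_n=\bar X-EX_1$. The variable
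\[
R_n=n^{-1/2}\sum_i\{\psi(X_i-D_n)-E\psi(X_1)\}
\]
is symmetric in the observations and translation invariant, and hence is a function of $V$. By Taylor's formula,
\[
|R_n-\Gn\psi|\le\sqrt n|D_n|\,\Big|\frac1n\sum_i\psi'(X_i)\Big|+\tfrac12\sqrt nD_n^2\|\psi''\|_\infty .
\]
Here $\sqrt nD_n$ is bounded in $L^4$, and $n^{-1}\sum_i\psi'(X_i)\to E_0\psi'=0$ in $L^4$. The right side therefore tends to $0$ in $L^2$.

\textit{Part (b).} We use the Stein--Tikhomirov device of a differential equation for the characteristic function. For large $n$ we have $\beta_n>2$ and $E\tau_{\theta_n}(X_1)=0$. Given $V=v$, the density of $U$ is proportional to $\prod_ig_{\theta_n}(u+v_i)$. It vanishes at $0$ and $\infty$, and its logarithmic derivative is $-\sqrt nT_n$. For $\psi\in C_c^\infty(\R)$ and $y\in\R$, integration by parts in $u$ gives
\[
E\big(T_ne^{\mathrm iy\Gn\psi}\mid V\big)=\mathrm iy\,E\Big(\frac1n\sum_j\psi'(X_j)\,e^{\mathrm iy\Gn\psi}\,\Big|\,V\Big).
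\]
Now $n^{-1}\sum_j\psi'(X_j)\to E_0\psi\tau$ in $L^1$, $ET_n^2\to J$, and $\limsup_nE(T_n-\Gn\psi)^2\le E_0(\tau-\psi)^2$. Let $n\to\infty$, and then let $\psi\to\tau$ in $L^2(g_{\theta_0})$. For $\chi_n(y)=E(e^{\mathrm iyT_n}\mid V)$ and every $M$, we obtain
\[
\sup_{|y|\le M}E|\chi_n'(y)+Jy\chi_n(y)|\to0 .
\]
Integrating the derivative of $e^{Jy^2/2}\chi_n(y)$ from $0$ gives $E\sup_{|y|\le M}|\chi_n(y)-e^{-Jy^2/2}|\to0$. L\'evy's continuity theorem completes the proof. \qed

\end{document}
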